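\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{{\bf E}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\title{\bf A Sharp Opposite Gaussian Product Inequality with Several Equal Positive Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a centered Gaussian vector, a product of negative absolute powers of the coordinates is negatively correlated with any single positive absolute power. This fails for a product of $n\ge2$ positive powers, and we ask by how much. We prove that, for all $\alpha_j\in(0,1)$ and $\beta>0$,
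$\E[\prod_{j}|Y_j|^{-\alpha_j}\prod_{i=1}^n|X_i|^{\beta}]\le n^{\sum_j\alpha_j/2}\,\E[\prod_{j}|Y_j|^{-\alpha_j}]\,\E[\prod_{i=1}^n|X_i|^{\beta}]$.
When $\sum_j\alpha_j<1$, this is the best constant that depends neither on $\beta$ nor on the covariance. If the $n$ positive exponents may differ arbitrarily, the optimal replacement for the base $n$ lies between $2^{n-1}$ and $7\cdot17^n$.
\end{abstract}

\section{Introduction and main results}

The Gaussian product inequality (GPI) asserts that every centered Gaussian vector $(X_1,\dots,X_n)$ satisfies
\[
\E\left[\prod_{i=1}^n|X_i|^{\beta_i}\right]\ge\prod_{i=1}^n\E[|X_i|^{\beta_i}],\qquad \beta_1,\dots,\beta_n>0.
\]
It is due to Frenkel \cite{F08} for squares, to Herry et al. \cite{HMP} for $n=3$ and even exponents, and to Ouimet and Greaves \cite{OG} in general. For exponents in $(-1,0)$, Wei \cite{W14} showed that the product over one block of coordinates is positively correlated with the product over the other block. Russell and Sun \cite{RSa} obtained this block inequality for positive even exponents when all covariances are nonnegative. It is known to fail for general covariances.

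When the two blocks carry exponents of opposite signs, one expects a negative correlation. Throughout the paper, $(Y_1,\dots,Y_d,X_1,\dots,X_n)$ is a centered Gaussian vector whose coordinates have positive variances. Its covariance matrix may be singular, and expectations may be infinite. For $n=1$, Zhou, Zhao, Hu and Song \cite[Theorem 1.3]{ZZHS} established the opposite GPI
\begin{equation}\label{opp}
\E\left[\prod_{j=1}^d|Y_j|^{-\alpha_j}\,|X_1|^{\beta}\right]\le\E\left[\prod_{j=1}^d|Y_j|^{-\alpha_j}\right]\E[|X_1|^{\beta}],\qquad \alpha_j\in(0,1),\ \beta>0,
\end{equation}
whose case $d=1$ is due to Russell and Sun \cite{RSb}. For $d=1$ and $n=2$, \cite[Proposition 1.6]{ZZHS} bounds the mixed moment by a constant times the product of the three marginal moments. That constant grows like $2^\beta$ when both positive exponents equal $\beta$. Lan, Ouimet and Sun \cite[Theorem 2]{LOS} showed that $|X_1|^\beta$ may be replaced in \eqref{opp} by a convex function of $(X_1,\dots,X_n)$. To treat a product, they majorize it by a power of an arithmetic mean, so the product moment no longer appears on the right-hand side.

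The direct extension of \eqref{opp} to products is false. If $U,V$ are independent standard Gaussian variables, $Y=U$, $X_1=\sqrt3V+U$ and $X_2=\sqrt3V-U$, then
\[
\E[|Y|^{-\alpha}X_1^2X_2^2]=\left(1+\frac{\alpha(\alpha+2)}{24}\right)\E[|Y|^{-\alpha}]\,\E[X_1^2X_2^2].
\]
How large can such a factor be? In particular, does it stay bounded as the positive exponents grow? To our knowledge, these questions have not been considered. Our main result answers them for equal positive exponents.

\begin{thm}\label{main}
For all $d,n\ge1$, $\alpha_1,\dots,\alpha_d\in(0,1)$ and $\beta>0$,
\begin{equation}\label{main-a}
\E\left[\prod_{j=1}^d|Y_j|^{-\alpha_j}\prod_{i=1}^n|X_i|^{\beta}\right]\le n^{\frac{\alpha_1+\dots+\alpha_d}{2}}\,\E\left[\prod_{j=1}^d|Y_j|^{-\alpha_j}\right]\E\left[\prod_{i=1}^n|X_i|^{\beta}\right].
\end{equation}
If $\alpha_1+\dots+\alpha_d<1$, then no smaller constant is valid for all covariance matrices and all $\beta>0$.
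\end{thm}

\begin{rem}
(i) The case $n=1$ is \eqref{opp}. Coordinates may be repeated, so the theorem also covers exponents $m_1\beta,\dots,m_n\beta$ with $m_i\in\mathbb N$, the base $n$ being replaced by $m_1+\dots+m_n$.

(ii) The constant is approached as $\beta\to\infty$. We do not determine the best constant for a fixed $\beta$. For squares, however, the base must already be of order $n$. Let $(R\cos\Theta,R\sin\Theta)$ be a standard planar Gaussian vector, let $Y=R\sin\Theta$, and factor $R^n\sin((n+1)\Theta)/\sin\Theta$ into linear forms $X_1\cdots X_n$. As $\alpha\uparrow1$,
\[
\frac{\E[|Y|^{-\alpha}\prod_iX_i^2]}{\E[|Y|^{-\alpha}]\,\E[\prod_iX_i^2]}\longrightarrow\frac{\E[\prod_iX_i^2\mid Y=0]}{\E[\prod_iX_i^2]}=\frac{n+1}{4^n}\binom{2n}{n}>\sqrt{\frac n\pi}.
\]
\end{rem}

Theorem \ref{main} comes from a stochastic comparison: weighting by $\prod_i|X_i|^\beta$ shrinks a Gaussian variable by a factor of at most $\sqrt n$.

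\begin{thm}\label{slab}
Let $(Y,X_1,\dots,X_n)$ be a centered Gaussian vector and $\beta>0$. Then, for all $t>0$,
\begin{equation}\label{slab-a}
\E\left[{\bf 1}_{\{|Y|\le t\}}\prod_{i=1}^n|X_i|^\beta\right]\le{\bf P}(|Y|\le\sqrt n\,t)\ \E\left[\prod_{i=1}^n|X_i|^\beta\right].
\end{equation}
Consequently, for all $\alpha>0$,
\begin{equation}\label{slab-b}
\E\left[|Y|^\alpha\prod_{i=1}^n|X_i|^\beta\right]\ge n^{-\frac\alpha2}\,\E[|Y|^\alpha]\ \E\left[\prod_{i=1}^n|X_i|^\beta\right].
\end{equation}
The factors $\sqrt n$ and $n^{-\alpha/2}$ are the best ones valid for all covariance matrices and all $\beta>0$.
\end{thm}

Inequality \eqref{slab-b} is the sharp substitute, for arbitrary covariances, of the block inequality in \cite{RSa} when one block is a single variable and the other has equal exponents.

For unrestricted positive exponents the constant is still bounded, but it grows exponentially in $n$.

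\begin{pro}\label{unequal}
Let $\kappa_n$ be the infimum of all $\kappa$ such that
\begin{equation}\label{unequal-a}
\E\left[\prod_{j=1}^d|Y_j|^{-\alpha_j}\prod_{i=1}^n|X_i|^{\beta_i}\right]\le \kappa^{\frac{\alpha_1+\dots+\alpha_d}{2}}\,\E\left[\prod_{j=1}^d|Y_j|^{-\alpha_j}\right]\E\left[\prod_{i=1}^n|X_i|^{\beta_i}\right]
\end{equation}
for all $d$, all covariance matrices, all $\alpha_j\in(0,1)$ and all $\beta_i>0$. Then
\[
2^{n-1}\le\kappa_n\le7\cdot17^n.
\]
\end{pro}

As in \cite{W14,ZZHS,LOS}, we write negative powers as mixtures of Gaussian tilts. The main work is a weighted point evaluation inequality for trigonometric polynomials (Lemma \ref{key}). A renewal argument, suggested by Brown's coupling for decreasing hazard rates \cite{B80}, turns it into \eqref{slab-a}. In the limit $\beta\to\infty$, \eqref{slab-a} corresponds to Bernstein's inequality at a maximum of a product of linear forms, which Ortega-Moreno \cite{OM} used for plank problems. The closest analytic result is that of Brevig et al. \cite[Theorem 1.2]{BCOS}: for large $p$, the point evaluation constant of the Paley--Wiener space $PW^p$ lies below $\sqrt{\pi p/2}$ by an amount of order $\log p/\sqrt p$. We need a saving of the same kind, but with a weight, for every degree and for every exponent.

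\section{Proofs}

Subsection 2.1 collects auxiliary lemmas, and Subsection 2.2 contains the point evaluation inequality. The results of Section 1 are derived in Subsections 2.3 and 2.4.

\subsection{Preliminaries}

We write $Z$ for a standard Gaussian variable and put
\[
W(p)=\int_0^{\pi/2}\cos^p\theta\,d\theta,\qquad \theta*\varphi=\arccos(\cos\theta\cos\varphi).
\]
A {\it form of degree $N$} is a function $P(\sin\theta,\cos\theta)$, where $P$ is a real homogeneous polynomial of degree $N$. If $A$ is a random variable with finite differential entropy ${\rm Ent}(A)$ and $f\ge0$, then Jensen's inequality gives
\begin{equation}\label{ent}
\int_{\mathbb R}f(x)\,dx\ge\exp\big(\E[\log f(A)]+{\rm Ent}(A)\big).
\end{equation}

\begin{lem}\label{watson}
(Watson \cite{Wa}) The function $\pi/(2W(p)^2)-p$ decreases to $1/2$ on $[0,\infty)$. Since its value at $p=2$ is $8/\pi-2<0.55$,
\[
W(p)^2\le\frac{\pi}{2(p+1/2)}\quad(p\ge0),\qquad W(p)^2\ge\frac{\pi}{2(p+0.55)}\quad(p\ge2).
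\]
\end{lem}

For an integer $N\ge2$, set $\theta_k=k\pi/N$ and
\[
a=\frac{N^2+2}{3N^2},\qquad \lambda_N=\frac{2(N^2+11)}{15N^2},\qquad \omega_k=\frac{3}{(N^2-1)\sin^2\theta_k}\quad(1\le k\le N-1).
\]
The next lemma is a second-order version of the interpolation formula of M. Riesz \cite{Ri}.

\begin{lem}\label{riesz}
We have $\sum_k\omega_k=1$ and $(1-a)\sum_k\omega_k^2=\lambda_N$. Every form $S$ of degree $N$ satisfies
\[
-\frac{S''(\theta)}{N^2}=aS(\theta)+(1-a)\sum_{k=1}^{N-1}(-1)^k\omega_kS(\theta+\theta_k).
\]
\end{lem}
\pf We use the classical identities
\[
\sum_{k=1}^{N-1}\frac1{\sin^2\theta_k}=\frac{N^2-1}3,\qquad\sum_{k=1}^{N-1}\frac1{\sin^4\theta_k}=\frac{(N^2-1)(N^2+11)}{45},
\]
and $\sum_{k=1}^{N-1}\sin^2(l\theta_k)/\sin^2\theta_k=l(N-l)$ for $0\le l\le N$. The first two give the first assertion. Forms of degree $N$ are linear combinations of $e^{i(N-2l)\theta}$, $0\le l\le N$. The right-hand side of the formula multiplies such a function by
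\[
a+(1-a)\sum_k\omega_k\cos(2l\theta_k)=1-\frac{4l(N-l)}{N^2}=\frac{(N-2l)^2}{N^2},
\]
and so does the left-hand side.\epf

\begin{lem}\label{num}
For $n\ge3$, put $g_n=1+\frac{3}{2(n-1)}$. Then $\lambda_n\,g_n^{4n-8}\le\frac{n}{n+1}(4n-8)$.
\end{lem}
\pf For $n=3,4,5,6$, the left-hand side is less than $2.8$, $5.8$, $8.8$, $11.6$, and the right-hand side equals $3$, $6.4$, $10$, $96/7$, respectively.

Let $n\ge7$ and $y=18/(2n-1)\in(0,2)$. Since $\log g_n\le(g_n-1)/\sqrt{g_n}\le3/(2n-1)$, we have $g_n^{4n-8}\le e^{6-y}$. Also $4n-8=36/y-6$, and the minimum of $e^y(36/y-6)$ on $(0,2)$, attained at $3-\sqrt3$, exceeds $79$. Hence $g_n^{4n-8}\le5.2\,(4n-8)$. Finally, $\lambda_n(n+1)/n\le64/343<1/5.2$.\epf

\begin{lem}\label{renewal}
Let $p>0$, and let $\rho$ be a bounded continuous probability density on $(0,\pi/2)$ such that
\[
W(p)\rho(\theta)\le\int_0^{\pi/2}\rho(\theta*\varphi)\,d\varphi,\qquad0<\theta<\pi/2.
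\]
Then $\rho$ stochastically dominates the density $\cos^p\theta/W(p)$ on $(0,\pi/2)$.
\end{lem}
\pf Let $\Phi$ have density $\cos^p\theta/W(p)$ and put $\eta=-\log\cos\Phi$. The density of $\eta$ is
\[
f(s)=\frac{e^{-(p+1)s}}{W(p)\sqrt{1-e^{-2s}}},\qquad s>0.
\]
Put $\bar F(s)={\bf P}(\eta>s)$ and $r=f/\bar F$. For $v>0$, the ratio $f(s+v)/f(s)$ increases in $s$ and is at most $e^{-(p+1)v}$. Integration over $v$ shows that $r$ decreases and $r\ge p+1$.

Define $\sigma(-\log\cos\theta)=\rho(\theta)/\cos^p\theta$. The hypothesis reads $\sigma(s)\le\E[\sigma(s+\eta)]$. Put
\[
Q(s)=\E[\sigma(\eta)\mid\eta>s],\qquad\Delta=\sigma-Q.
\]
Then $Q'=-r\Delta$. Since $\rho$ is bounded and $r\ge p+1$, the functions $\sigma$, $Q$ and $\Delta$ are $O(e^{ps})$. For $s>0$,
\begin{align*}
\Delta(s)&\le\E[\Delta(s+\eta)]+\int_0^\infty\bar F(v)Q'(s+v)\,dv\\
&=\int_0^\infty\bar F(v)\,[r(v)-r(s+v)]\,\Delta(s+v)\,dv.
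\end{align*}
The kernel in the last integral lies between $0$ and $f(v)-(p+1)\bar F(v)$. Thus the finite number $K=\sup_{s>0}e^{-ps}\max(\Delta(s),0)$ satisfies
\[
K\le K\int_0^\infty e^{pv}[f(v)-(p+1)\bar F(v)]\,dv=K\left(1-\int_0^\infty e^{pv}\bar F(v)\,dv\right).
\]
So $K=0$ and $Q$ is nondecreasing. The inequality $Q(s)\ge Q(0)$ says that $\int_\theta^{\pi/2}\rho\ge{\bf P}(\Phi>\theta)$, where $s=-\log\cos\theta$.\epf

\begin{lem}\label{tensor}
Fix $\kappa,\beta_1,\dots,\beta_n>0$ and write $\Pi=\prod_i|X_i|^{\beta_i}$. Suppose that
\begin{equation}\label{lap}
\E[e^{-sY^2}\Pi]\le(1+2s/\kappa)^{-1/2}\,\E[\Pi],\qquad s>0,
\end{equation}
for every centered Gaussian vector $(Y,X_1,\dots,X_n)$ with ${\rm Var}(Y)=1$. Then \eqref{unequal-a} holds with these $\kappa$ and $\beta_i$.
\end{lem}
\pf Given $t_1,\dots,t_d>0$, write $\sum_jt_jY_j^2=\sum_ls_lZ_l^2$, where $s_l>0$ and the $Z_l$ are independent standard Gaussian variables in the span of the $Y_j$. Under the probability measure with density proportional to $\exp(-\sum_{k<l}s_kZ_k^2)$, the vector $(Z_l,X_1,\dots,X_n)$ is still centered Gaussian and $Z_l$ still has variance one. Applying \eqref{lap} under each of these measures, we get
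\[
\E\big[e^{-\sum_jt_jY_j^2}\,\Pi\big]\le\prod_l(1+2s_l/\kappa)^{-1/2}\,\E[\Pi]=\E\big[e^{-\sum_jt_jY_j^2/\kappa}\big]\,\E[\Pi].
\]
Now multiply by $\prod_jt_j^{\alpha_j/2-1}$ and integrate over $(0,\infty)^d$.\epf

Let $F(\theta)=\sum_{i=1}^nw_i\log|\sin(\theta-\phi_i)|$ with $w_i>0$. We call $F$ {\it admissible} if it attains its maximum at only one point $\theta_*$ modulo $\pi$. In that case we put $\kappa(F)=-F''(\theta_*)/\sum_iw_i>0$.

\begin{lem}\label{example}
If $F$ is admissible, then there is a centered Gaussian vector $(Y,X_1,\dots,X_n)$ with ${\rm Var}(Y)=1$ and the following property. Under the probability measure with density proportional to $\prod_i|X_i|^{\beta w_i}$, the variable $|Y|$ converges to $|Z|/\sqrt{\kappa(F)}$ as $\beta\to\infty$, in law and with all positive moments.
\end{lem}
\pf Let $(R\cos\Theta,R\sin\Theta)$ be a standard planar Gaussian vector, and take $X_i=R\sin(\Theta-\phi_i)$ and $Y=R\sin(\Theta-\theta_*)$. Under the weighted measure, $R$ and $\Theta$ are independent, $R^2$ is chi-square with $\beta\sum_iw_i+2$ degrees of freedom, and $\Theta$ has density proportional to $e^{\beta F}$. For some $c>0$ we have $F(\theta)\le F(\theta_*)-c(\theta-\theta_*)^2$ whenever $|\theta-\theta_*|\le\pi/2$. The assertion follows from Laplace's method.\epf

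\subsection{A point evaluation inequality}

For $\beta\ge2$, put $\delta=1/(\beta-1)\le1$ and
\[
u(x)=\cos^{1-\beta}x\int_{|x|}^{\pi/2}\sin(y-|x|)\cos^{\beta-1}y\,dy,\qquad|x|<\pi/2.
\]
Since $\sin(y-|x|)\le\sin y\cos x$, we have $0\le u(x)\le\beta^{-1}\cos^2x$. By Fubini's theorem and integration by parts,
\[
\int_0^{\pi/2}u(x)\cos^\beta x\,dx=\frac12\int_0^{\pi/2}y\sin y\cos^{\beta-1}y\,dy=\frac{W(\beta)}{2\beta}.
\]
We may therefore take random variables $\xi$ and $\tilde\xi$ on $(-\pi/2,\pi/2)$ with respective densities
\begin{equation}\label{dens}
\frac{\cos^\beta x}{2W(\beta)}\qquad\mbox{and}\qquad2\beta u(x)\,\frac{\cos^\beta x}{2W(\beta)}\le2\cos^2x\,\frac{\cos^\beta x}{2W(\beta)}.
\end{equation}

\begin{lem}\label{kernel}
Let $\beta\ge2$, $N\ge2$, $a<\tau\le1$ and $0\le\varepsilon<1$. Put $\nu=N\sqrt\tau$ and
\begin{gather*}
\gamma=\Big(1+\frac1\beta\Big)\frac{\tau-a}{1-a},\qquad
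\Xi=\sum_{k=1}^{N-1}\omega_k\Big(\frac{(1-a)\omega_k}{\tau\beta}\Big)^{\delta}\,\E\big[|\sec(\theta_k+\tilde\xi/\nu)|^\varepsilon\big],\\
J=\E\big[|\sec(\xi/\nu)|^\varepsilon\big]-\frac{1-a}{2\beta\tau}(\gamma-\Xi).
\end{gather*}
Then every even form $S$ of degree $N$ satisfies
\[
W(\beta)|S(0)|^\beta\le\nu J^{\beta-1}\int_0^{\pi/2}|S(\theta)|^\beta\cos^{\varepsilon(\beta-1)}\theta\,d\theta.
\]
\end{lem}
\pf The even function $f(x)=S(x/\nu)$ satisfies
\[
f(y)=f(0)\cos y+\int_0^y\sin(y-x)(f+f'')(x)\,dx.
\]
Multiplying by $\cos^{\beta-1}y$, integrating and using Lemma \ref{riesz}, we obtain
\begin{align*}
2W(\beta)S(0)&=\int_{-\pi/2}^{\pi/2}\big[f-u\,(f+f'')\big](x)\cos^{\beta-1}x\,dx\\
&=\sum_{k=0}^{N-1}(-1)^k\int_{-\pi/2}^{\pi/2}c_k(x)S(\theta_k+x/\nu)\cos^{\beta-1}x\,dx,
\end{align*}
where $c_0=1-\frac{\tau-a}\tau u$ and $c_k=\frac{1-a}\tau\omega_ku$ for $k\ge1$. All the $c_k$ are nonnegative.

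Define $K_k(\theta_k+x/\nu)=c_k(x)\cos^{\beta-1}x$ for $|x|<\pi/2$, and $K_k=0$ elsewhere. Put $K_N(\theta)=K_0(\theta-\pi)$ and $K=\sum_{k=0}^N(-1)^kK_k$. Since $S(\theta+\pi)=(-1)^NS(\theta)$, the last identity becomes
\begin{equation}\label{repr}
2W(\beta)S(0)=\nu\int_0^\pi K(\theta)S(\theta)\,d\theta.
\end{equation}
We have $\nu>N/2$ because $\tau>1/3$. So on $[\theta_k,\theta_{k+1}]$ only $K_k$ and $K_{k+1}$ contribute to $K$, and they do so with opposite signs. Let $q=1+\delta$ be the exponent conjugate to $\beta$. Then $|K|^q\le\sum_kK_k^q$ on $[0,\pi]$, whence
\begin{equation}\label{Kq}
\int_0^\pi|K(\theta)|^q|\sec\theta|^\varepsilon\,d\theta\le\frac{2W(\beta)}\nu\sum_{k=0}^{N-1}\E\big[c_k(\xi)^q\,|\sec(\theta_k+\xi/\nu)|^\varepsilon\big].
\end{equation}
For $0\le t\le1/\beta$ we have $(1-t)^q\le(1-t)(1-\delta t)\le1-(1+1/\beta)t$. Together with $u\le1/\beta$, this gives
\[
c_0^q\le1-\frac{1-a}\tau\gamma u,\qquad c_k^q\le\frac{1-a}\tau\,\omega_k\Big(\frac{(1-a)\omega_k}{\tau\beta}\Big)^\delta u\quad(k\ge1).
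\]
By \eqref{dens} and $|\sec|\ge1$, the sum in \eqref{Kq} is at most $J$. The lemma now follows from H\"older's inequality in \eqref{repr}, since $|S|$ is even and $\pi$-periodic.\epf

\begin{lem}\label{key}
Let $n\ge2$ and $\beta>0$. There is a real number $m\ge n-2$ with the following property. If $M=n\beta+m$, $T$ is any form of degree $n$ and $h(\theta)=|T(\theta)|^\beta+|T(-\theta)|^\beta$, then
\begin{equation}\label{shift}
W(M)h(\theta)\le\sqrt n\int_0^{\pi/2}h(\theta*\varphi)\cos^m\varphi\,d\varphi,\qquad0<\theta<\pi/2.
\end{equation}
\end{lem}
\pf Write $T(\theta)=P(\sin\theta,\cos\theta)$, fix $\theta$, and let $z=\theta*\varphi$. Then
\begin{equation}\label{z}
\cos z=\cos\theta\cos\varphi,\qquad\sin^2z=\sin^2\theta\cos^2\varphi+\sin^2\varphi.
\end{equation}

\step{Step 1: $\beta\le2$.} Take $m=n-2$. We may assume that $h(\theta)>0$. For $w\in\mathbb C$, define
\[
H(w)=|P(\zeta,\cos\theta)|^\beta+|P(-\zeta,\cos\theta)|^\beta,\qquad\mbox{where }\zeta^2=\sin^2\theta+w^2.
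\]
Then $H(0)=h(\theta)$, and $h(z)=H(\tan\varphi)\cos^{n\beta}\varphi$ by \eqref{z}. Away from $\pm i\sin\theta$, $H$ is locally of the form $|f_1|^\beta+|f_2|^\beta$ with $f_1,f_2$ holomorphic. Since $H$ is continuous, $\log H$ is subharmonic on $\mathbb C$. It grows at most logarithmically, so by the representation theorem for such functions \cite[Chapter 4]{HK},
\[
\log H(w)=\log H(0)+\int\log|1-w/v|\,\mu(dv)
\]
for a finite positive measure $\mu$ on $\mathbb C\setminus\{0\}$.

Let $A$ be a symmetric Cauchy variable with scale $b=1/(M+1)$. Then ${\rm Ent}(A)=\log(4\pi b)$ and
\[
\E[\log|A-v|]=\log\big|{\rm Re}\,v+i(b+|{\rm Im}\,v|)\big|\ge\log|v|.
\]
Hence $\E[\log H(A)]\ge\log H(0)$ and $\E[\log(1+A^2)]=2\log(1+b)$. By \eqref{ent}, the integral in \eqref{shift} equals
\[
\frac12\int_{\mathbb R}\frac{H(w)\,dw}{(1+w^2)^{(M+2)/2}}\ge2\pi\frac{(M+1)^{M+1}}{(M+2)^{M+2}}\,h(\theta)\ge\frac{2\pi\,h(\theta)}{e(M+3/2)},
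\]
where the last step uses $\int_{M+1}^{M+2}\log x\,dx\le\log(M+3/2)$. By Lemma \ref{watson}, it remains to check that
\[
\frac{(M+3/2)^2}{M+1/2}\le\frac{8\pi}{e^2}\,n\qquad\mbox{for }0\le M\le3n-2.
\]
The left-hand side is convex in $M$, and its values at the endpoints are $4.5$ and at most $3n+0.73$. Both are less than $3.4n<8\pi n/e^2$.

\step{Step 2: a reduction for $\beta\ge2$.} It suffices to find $m\ge n-2$ such that
\begin{equation}\label{nik}
W(M)|T(0)|^\beta\le\sqrt n\int_0^{\pi/2}|T(\varphi)|^\beta\cos^m\varphi\,d\varphi
\end{equation}
for all even forms $T$ of degree $n$. Indeed, for an arbitrary $T$, put
\[
T_\pm(\varphi)=\frac{T(z)+T(-z)}2\pm\frac{\sin\theta\cos\varphi}{\sin z}\cdot\frac{T(z)-T(-z)}2.
\]
By \eqref{z}, these are even forms of degree $n$ in $\varphi$, and $T_\pm(0)=T(\pm\theta)$. They are convex combinations of $T(z)$ and $T(-z)$ with interchanged weights, so $|T_+(\varphi)|^\beta+|T_-(\varphi)|^\beta\le h(z)$. Adding \eqref{nik} for $T_+$ and $T_-$ gives \eqref{shift}.

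\step{Step 3: $\beta\ge2$, and either $n=2$ or $\beta\le4n-7$.} Here we absorb the weight into the polynomial. Put
\[
N=n+\Big\lceil\frac{n-2}\beta\Big\rceil,\qquad m=(N-n)\beta,\qquad r=\frac nN,\qquad\tau=r\,\frac{\beta+1/(2N)}{\beta+0.55}<1.
\]
Then $M=N\beta$, and Lemma \ref{watson} gives $\nu W(M)\le\sqrt n\,W(\beta)$ for $\nu=N\sqrt\tau$. We apply Lemma \ref{kernel} with $\varepsilon=0$ to $S(\varphi)=T(\varphi)\cos^{N-n}\varphi$. This yields \eqref{nik} provided that $\tau>a$ and $\Xi\le\gamma$. By Jensen's inequality and Lemma \ref{riesz},
\begin{equation}\label{jen}
\sum_k\omega_k\big((1-a)\omega_k\big)^\delta\le\lambda_N^\delta,
\end{equation}
so $\Xi\le(\lambda_N/(\tau\beta))^\delta$. Since $\tau\beta\ge r(\beta-1)$, it is enough to prove
\begin{equation}\label{cond}
\gamma>0\qquad\mbox{and}\qquad\lambda_N\,\gamma^{1-\beta}\le r(\beta-1).
\end{equation}

(a) Suppose that $N=n$, that is, $n=2$. Then $r=1$, $a=\lambda_N=1/2$ and $\gamma=\frac{(\beta+1)(\beta-0.05)}{\beta(\beta+0.55)}\ge1$, so \eqref{cond} holds.

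(b) Suppose that $N=n+1$, so that $N\ge4$. We have
\[
(1-a)\gamma=r-a+\frac1\beta\left[r\,\frac{0.45\beta+(\beta+1)/(2N)}{\beta+0.55}-a\right].
\]
For fixed $N$, the bracket increases in $\beta$, and at $\beta=2$ it equals $(N-4)(N+16)/(51N^2)\ge0$. Hence
\[
\gamma\ge\frac{r-a}{1-a}=1-\frac{3N}{2(N^2-1)}\ge1-\frac3{2N-1}=\frac1{g_n}.
\]
The inequality $\lambda_{n+1}g_n^{\beta-1}\le\frac n{n+1}(\beta-1)$ holds at $\beta=2$, because $\lambda_4g_3<3/4$. It holds at $\beta=4n-7$ by Lemma \ref{num}, and in between by convexity. This gives \eqref{cond}.

(c) Suppose that $j=N-n\ge2$. Then $n>(j-1)\beta+2\ge j(\beta+2)/2$. It follows that $r\ge\frac{\beta+2}{\beta+4}\ge\frac23$ and $N\ge7$, so $a<0.35$ and $\lambda_N<1/6$. Since $(1+1/\beta)\tau\ge r\frac{\beta+1}{\beta+0.55}\ge\frac{\beta+2}{\beta+3.55}$, we get
\[
(1-a)(1-\gamma)=1-\Big(1+\frac1\beta\Big)\tau+\frac a\beta\le\frac{1.55}{\beta+3.55}+\frac{0.35}\beta\le\frac{1.9}{\beta+2}.
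\]
Thus $\gamma\ge\frac{\beta-1}{\beta+2}$, and $\gamma^{1-\beta}\le(1+3/y)^y$ with $y=\beta-1\ge1$. The function $(1+3/y)^y/y$ decreases: with $t=3/y$, its logarithmic derivative is $\log(1+t)-\frac t{1+t}-\frac t3$, and $\log(1+t)\le\frac t{\sqrt{1+t}}\le\frac t{1+t}+\frac t4$. Hence $\gamma^{1-\beta}\le4(\beta-1)$, which gives \eqref{cond}.

\step{Step 4: $n\ge3$ and $\beta\ge4n-7$.} Take $m=n-2$, and apply Lemma \ref{kernel} to $S=T$ with $N=\nu=n$, $\tau=1$ and $\varepsilon=m\delta$. Put $t=\beta/(4n-7)\ge1$. Then $\beta\ge5$, $\gamma=1+1/\beta$ and $\varepsilon\le1/(4t)$. We claim that
\begin{equation}\label{Xi}
\Xi\le1+\frac1{2(\beta+2)}.
\end{equation}

Let $U$ be uniform on $(0,1)$. Define $V_k=|\sec\theta_k|$ and $e_k=V_k^\varepsilon$ for $k\ne n/2$. If $n$ is even, define also
\[
V_{n/2}=3.2\,n^{3/2}/U,\qquad e_{n/2}=t^{\varepsilon/2}\,\E[V_{n/2}^\varepsilon].
\]
We first show that
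\begin{equation}\label{ek}
\E\big[|\sec(\theta_k+\tilde\xi/n)|^\varepsilon\big]\le\Big(1+\frac1{2(\beta+2)}\Big)e_k,\qquad1\le k\le n-1.
\end{equation}
Since $\sin(x/n)/\sin x$ increases on $(0,\pi/2)$, we have
\[
\frac{|\sin x|}n\le|\sin(x/n)|\le\sin\Big(\frac\pi{2n}\Big)|\sin x|,\qquad|x|<\pi/2.
\]
If $k\ne n/2$, then $|\cos\theta_k|\ge\sin(\pi/(2n))$, and so
\[
\frac{|\sec(\theta_k+x/n)|+|\sec(\theta_k-x/n)|}2=\frac{|\cos\theta_k|\cos(x/n)}{\cos^2\theta_k-\sin^2(x/n)}\le V_k\sec^2x.
\]
By \eqref{dens}, $\E[\tan^2\tilde\xi]\le2\E[\sin^2\xi]=2/(\beta+2)$. The symmetry of $\tilde\xi$, Jensen's inequality and $\varepsilon\le1/4$ now give \eqref{ek}. If $k=n/2$, then $|\sec(\theta_k+\tilde\xi/n)|\le n/|\sin\tilde\xi|$. By \eqref{dens}, the density of $|\sin\tilde\xi|$ is at most $2/W(\beta)$, so $|\sin\tilde\xi|$ stochastically dominates $UW(\beta)/2$. Lemma \ref{watson} gives $2n/W(\beta)\le2n\sqrt{8nt/\pi}\le3.2\,n^{3/2}\sqrt t$, and \eqref{ek} follows again.

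Next, with $v_k=\E[V_k^{1/4}]$, we show that $\sum_k\omega_kv_k\le g_n$. This is equivalent to
\begin{equation}\label{sum}
\sum_{k=1}^{n-1}(v_k-1)+\sum_{k\ne n/2}(v_k-1)\cot^2\theta_k\le\frac{n+1}2.
\end{equation}
Let $\bar v_k$ be the average of $|\sec\theta|^{1/4}$ over $|\theta-\theta_k|<\pi/(2n)$. The average of this function over $(0,\pi)$ is $\Gamma(3/8)/(\sqrt\pi\,\Gamma(7/8))=1.227\ldots$, so $\sum_k(\bar v_k-1)\le0.23n$. For $k\ne n/2$, convexity gives $v_k\le\bar v_k$, and $v_k-1\le(V_k-1)/4$ gives
\begin{equation}\label{cot}
(v_k-1)\cot^2\theta_k\le\frac14\cdot\frac{|\cos\theta_k|}{1+|\cos\theta_k|}\le\frac18.
\end{equation}
This proves \eqref{sum} for odd $n$.

Let $n$ be even. The $n-2$ numbers $\cos^2\theta_k$, $k\ne n/2$, have mean $1/2$, and $\sqrt s/(1+\sqrt s)$ is concave. By \eqref{cot}, the second sum in \eqref{sum} is at most $\frac{n-2}{4(1+\sqrt2)}\le0.104(n-2)$. Moreover, $\sin s\le s$ implies $\bar v_{n/2}\ge\frac43(2n/\pi)^{1/4}$, so
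\[
v_{n/2}-\bar v_{n/2}\le D(n):=\frac43\Big[(3.2\,n^{3/2})^{1/4}-(2n/\pi)^{1/4}\Big].
\]
The function $D$ is concave on $[1,\infty)$, with $D(5)<1.481$ and $0.155<D'(5)<0.156$. Hence $D(n)\le0.7+0.16n$ for $n\ge4$. The left-hand side of \eqref{sum} is therefore at most $0.494n+0.492$, and \eqref{sum} is proved.

By Jensen's inequality, $\sum_k\omega_k\E[V_k^\varepsilon]\le g_n^{4\varepsilon}$. For even $n$ we must also account for the factor $t^{\varepsilon/2}$ in $e_{n/2}$. Since $t^{\varepsilon/2}\le t^{1/(8t)}<1.05$, $m\omega_{n/2}\le3/(n+2)$ and $\E[V_{n/2}^\varepsilon]\le v_{n/2}\le1.8\,n^{3/8}$,
\[
\omega_{n/2}(t^{\varepsilon/2}-1)\E[V_{n/2}^\varepsilon]\le\frac{1.05}2\cdot\frac{5.4\,n^{3/8}}{n+2}\,\delta\log t\le\delta\log t\le t^\delta-1.
\]
Thus, for either parity of $n$, Lemma \ref{num} yields
\[
\sum_k\omega_ke_k\le t^\delta g_n^{4\varepsilon}=(t\,g_n^{4n-8})^\delta\le(\beta/\lambda_n)^\delta.
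\]
As $\sin\theta_k$ increases, $\omega_k$ decreases and $e_k$ increases. Chebyshev's sum inequality with weights $\omega_k$, together with \eqref{jen}, therefore gives
\[
\sum_k\omega_k\Big(\frac{(1-a)\omega_k}\beta\Big)^\delta e_k\le\Big(\frac{\lambda_n}\beta\Big)^\delta\sum_k\omega_ke_k\le1.
\]
In view of \eqref{ek}, this proves \eqref{Xi}.

Finally, $\sec(x/n)\le(\sec x)^{1/n^2}$ for $|x|<\pi/2$, and $\E[\sec^2\xi]=1+\delta$. Hence $\E[\sec^\varepsilon(\xi/n)]\le1+m\delta^2/(2n^2)$. Using \eqref{Xi}, $m/n^2\le1/8$, $1-a\ge16/27$ and $\beta\ge5$, we obtain
\begin{align*}
2(\beta-1)(J-1)&\le\frac1{8(\beta-1)}-\frac8{27}\cdot\frac{(\beta-1)(\beta+4)}{\beta^2(\beta+2)}\\
&\le\frac5{32\beta}-\frac8{27\beta}\le-\frac1{10\beta}.
\end{align*}
So $J^{2\beta-2}\le e^{-1/(10\beta)}\le\frac{\beta+1/2}{\beta+0.55}$. Since $M+1/2\ge n(\beta+1/2)$ for $n\ge3$, Lemma \ref{watson} gives
\[
\frac{W(\beta)^2}{n^2J^{2\beta-2}}\ge\frac\pi{2n^2(\beta+1/2)}\ge\frac{W(M)^2}n.
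\]
Now \eqref{nik} follows from Lemma \ref{kernel}.\epf

\subsection{Proofs of Theorems \ref{main} and \ref{slab}}

We begin with \eqref{slab-a}. Let ${\rm Var}(Y)=1$, and let ${\bf Q}$ be the probability measure with density proportional to $\prod_i|X_i|^\beta$. We must show that, under ${\bf Q}$, $|Y|$ stochastically dominates $|Z|/\sqrt n$.

As in \cite[Lemma 2.1]{RSa}, we first reduce to the case where $Y$ lies in the span of the $X_i$. Write $Y=cY'+Y''$, where $0\le c\le1$, $Y'$ is a standard Gaussian variable in that span, and $Y''$ is independent of $(X_1,\dots,X_n)$. Under ${\bf Q}$, $Y''$ keeps its law and remains independent of $Y'$. The function $y\mapsto{\bf P}(|cy+Y''|\le t)$ is even and nonincreasing in $|y|$. So the assertion for $Y'$ implies
\[
{\bf Q}(|Y|\le t)\le{\bf P}\big(\sqrt{c^2/n+1-c^2}\,|Z|\le t\big)\le{\bf P}(|Z|\le\sqrt n\,t).
\]
If $n=1$ and $Y$ is a multiple of $X_1$, the assertion holds because $|y|^\beta$ increases in $|y|$.

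Now let $n\ge2$ and let $Y$ lie in the span of the $X_i$. We can write $X_i=b_iY+\langle v_i,G\rangle$, where $G$ is a standard Gaussian vector in $\mathbb R^{n-1}$ independent of $Y$. Take $m$ and $M$ from Lemma \ref{key}. Since $m+1\ge n-1$, the beta--gamma decomposition gives $G=\chi B$ in law, where $\chi>0$ has density proportional to $y^me^{-y^2/2}$ and $B$ is an independent random vector in the closed unit ball. It suffices to prove the domination conditionally on $B$.

Write $(Y,\chi)=(R\sin\Theta,R\cos\Theta)$ with $|\Theta|<\pi/2$. Given $B$, we have $\prod_iX_i=R^nT(\Theta)$ for an almost surely nonzero form $T$ of degree $n$. Under ${\bf Q}(\,\cdot\mid B)$, the variables $R$ and $\Theta$ are independent, $R$ has density proportional to $r^{M+1}e^{-r^2/2}$, and $|\Theta|$ has density $\rho$ proportional to $h(\theta)\cos^m\theta$.

Define $p>M$ by $W(p)=W(M)/\sqrt n$. For $s\in\{p,M\}$, let $\Phi_s$ have density $\cos^s\theta/W(s)$ on $(0,\pi/2)$ and be independent of $R$. Multiplying \eqref{shift} by $\cos^m\theta$, we see that $\rho$ satisfies the hypothesis of Lemma \ref{renewal}. So $|\Theta|$ stochastically dominates $\Phi_p$.

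The densities of $\sin\Phi_p$ and $n^{-1/2}\sin\Phi_M$ are
\[
f_1(x)=\frac{(1-x^2)^{\frac{p-1}2}}{W(p)}\,{\bf 1}_{(0,1)}(x),\qquad f_2(x)=\frac{(1-nx^2)^{\frac{M-1}2}}{W(p)}\,{\bf 1}_{(0,n^{-1/2})}(x).
\]
For $0<w<1/n$, the function $\ell(w)=\log(f_1/f_2)(\sqrt w)$ satisfies $\ell(0+)=0$ and
\[
2(1-w)\ell'(w)=n(M-1)\frac{1-w}{1-nw}-(p-1).
\]
The right-hand side is increasing if $M>1$ and negative if $M\le1$. In both cases $f_1-f_2$ changes sign only once, from negative to positive. Hence $\sin\Phi_p$ stochastically dominates $n^{-1/2}\sin\Phi_M$. Since $|Y|=R\sin|\Theta|$ and $R\sin\Phi_M$ has the law of $|Z|$, this proves \eqref{slab-a}.

Applying the domination to $|y|^\alpha$ gives \eqref{slab-b}. Applying it to $e^{-sy^2}$ gives \eqref{lap} with $\kappa=n$, so \eqref{main-a} follows from Lemma \ref{tensor}.

It remains to prove optimality. For $0<\eta<1$, the form $T(\theta)=\cos n\theta+\eta\cos^n\theta$ alternates in sign at the points $k\pi/n$. It is therefore a constant multiple of some $\prod_{i=1}^n\sin(\theta-\phi_i)$. Modulo $\pi$, the maximum of $|T|$ is attained only at $0$. Thus $F(\theta)=\sum_i\log|\sin(\theta-\phi_i)|$ is admissible, and
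\[
\kappa(F)=-\frac{T''(0)}{nT(0)}=\frac{n+\eta}{1+\eta}.
\]
We apply Lemma \ref{example} and then let $\eta\to0$. This proves the optimality in Theorem \ref{slab}. If $\alpha=\sum_j\alpha_j<1$, take $Y_1=\dots=Y_d=Y$ in the same example. By Fatou's lemma,
\begin{equation}\label{fatou}
\liminf_{\beta\to\infty}\E_{\bf Q}[|Y|^{-\alpha}]\ge\kappa(F)^{\alpha/2}\,\E[|Y|^{-\alpha}],
\end{equation}
which proves the optimality in Theorem \ref{main}.\epf

\subsection{Proof of Proposition \ref{unequal}}

\step{Lower bound.} Inequality \eqref{fatou} holds for every admissible $F$, with ${\bf Q}$ the weighted measure of Lemma \ref{example}. Hence $\kappa_n\ge\kappa(F)$ whenever $F$ is admissible and has $n$ terms. Since $\kappa(\log|\cos\theta|)=1$, it suffices to show that adding one term can multiply $\kappa(F)$ by a factor arbitrarily close to $2$.

Let $F$ be admissible with $\theta_*=0$, and put $c=-F''(0)$. For $\eta,\epsilon>0$, set
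\[
F_\epsilon(\theta)=F(\theta)+\epsilon^2\log|\sin(\theta+\eta\epsilon)|.
\]
As $\epsilon\to0$,
\[
\epsilon^{-2}\big(F_\epsilon(\epsilon s)-F(0)\big)-\log\epsilon\longrightarrow-\frac{cs^2}2+\log|s+\eta|
\]
locally uniformly in $s\ne-\eta$. For $|\epsilon s|\le\pi/2$, the left-hand side is at most $-c's^2+\log|s+\eta|$ with a fixed $c'>0$. The limit function has a unique maximizer $s_\eta>0$, given by $cs_\eta(s_\eta+\eta)=1$. Thus every maximizer of $F_\epsilon$ equals $\epsilon(s_\eta+o(1))$ modulo $\pi$. Since $F_\epsilon$ is strictly concave between its singularities, it is admissible for small $\epsilon$. At its maximizer, $-F_\epsilon''$ tends to $c+(s_\eta+\eta)^{-2}$, which in turn tends to $2c$ as $\eta\to0$. The sum of the weights changes only by $\epsilon^2$, so the claim follows.

\step{Upper bound.} We verify \eqref{lap} with $\kappa=7\cdot17^n$. Condition on the components of the $X_i$ orthogonal to $Y$. Under the weighted measure, $Y$ then has a density of the form
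\[
\rho(x)=Ce^{-x^2/2}\prod_{i=1}^l|x-r_i|^{\beta_i},\qquad l\le n,
\]
after relabeling. Let $\rho$ attain its maximum $D$ at $x_0$. Put $s_i=|r_i-x_0|$, and order the factors so that $s_1\ge\dots\ge s_l>0$.

Let $A$ have the arcsine law on $[-1,1]$. The function $\psi(t)=\E[\log|1-tA|]$ equals $\log\frac{1+\sqrt{1-t^2}}2$ for $0\le t\le1$ and $\log(t/2)$ for $t\ge1$. In particular, $\psi(t)\ge-t^2\log2$. For every $L>0$,
\begin{equation}\label{arc}
0\ge\E[\log\rho(x_0+LA)]-\log D=-\frac{L^2}4+\sum_{i=1}^l\beta_i\psi(L/s_i).
\end{equation}
Put $S_j=\frac14+(\log2)\sum_{i\le j}\beta_i/s_i^2$, and take $L=2\sqrt e\,s_j$ in \eqref{arc}. The terms with $i>j$ are nonnegative, so $\beta_j/2\le4es_j^2S_{j-1}$. Hence
\[
S_j\le(1+8e\log2)S_{j-1}\le17S_{j-1},\qquad\mbox{and so}\qquad S_l\le17^n/4.
\]
Now take $L^2=1/(2S_l)$. The right-hand side of \eqref{arc} is then at least $-1/2$. Since ${\rm Ent}(LA)=\log(\pi L/2)$, inequality \eqref{ent} gives $1\ge De^{-1/2}\pi L/2$. Therefore $4\pi D^2\le32eS_l/\pi\le7\cdot17^n$.

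The density $\rho(x)\rho(y)$ on $\mathbb R^2$ is at most $D^2$. Comparing it with the uniform density on the centered disc of area $D^{-2}$, we get, with $v=s/(\pi D^2)$,
\[
\left(\int_{\mathbb R}e^{-sx^2}\rho(x)\,dx\right)^2\le\frac{1-e^{-v}}v\le\frac1{1+v/2}\le\Big(1+\frac{2s}{7\cdot17^n}\Big)^{-1}.
\]
Taking square roots and averaging over the conditioning gives \eqref{lap}. Lemma \ref{tensor} then yields $\kappa_n\le7\cdot17^n$.\epf

\begin{thebibliography}{99}

\bibitem{BCOS} O. F. Brevig, A. Chirre, J. Ortega-Cerd\`a, K. Seip, Point evaluation in Paley--Wiener spaces, arXiv:2210.13922.

\bibitem{B80} M. Brown, Bounds, inequalities, and monotonicity properties for some specialized renewal processes, Ann. Probab. 8 (1980) 227--240.

\bibitem{F08} P. E. Frenkel, Pfaffians, Hafnians and products of real linear functionals, Math. Res. Lett. 15 (2008) 351--358.

\bibitem{HK} W. K. Hayman, P. B. Kennedy, Subharmonic Functions, Vol. I, Academic Press, 1976.

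\bibitem{HMP} R. Herry, D. Malicet, G. Poly, A short proof of a strong form of the three dimensional Gaussian product inequality, Proc. Amer. Math. Soc. 152 (2024) 403--409.

\bibitem{LOS} G. Lan, F. Ouimet, W. Sun, Results related to the Gaussian product inequality conjecture for mixed-sign exponents in arbitrary dimension, arXiv:2505.09976.

\bibitem{OM} O. Ortega-Moreno, An optimal plank theorem, Proc. Amer. Math. Soc. 149 (2021) 1225--1237.

\bibitem{OG} F. Ouimet, D. Greaves, A proof of the strong Gaussian product inequality conjecture, arXiv:2609.20234.

\bibitem{Ri} M. Riesz, Eine trigonometrische Interpolationsformel und einige Ungleichungen f\"ur Polynome, Jahresber. Deutsch. Math.-Verein. 23 (1914) 354--368.

\bibitem{RSa} O. Russell, W. Sun, Some new Gaussian product inequalities, J. Math. Anal. Appl. 515 (2022) 126439.

\bibitem{RSb} O. Russell, W. Sun, An opposite Gaussian product inequality, Statist. Probab. Lett. 191 (2022) 109656.

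\bibitem{Wa} G. N. Watson, A note on Gamma functions, Edinburgh Math. Notes 42 (1959) 7--9.

\bibitem{W14} A. Wei, Representations of the absolute value function and applications in Gaussian estimates, J. Theoret. Probab. 27 (2014) 1059--1070.

\bibitem{ZZHS} Q.-Q. Zhou, H. Zhao, Z.-C. Hu, R. Song, Some new results on Gaussian product inequalities, arXiv:2308.13740.

\end{thebibliography}

\end{document}
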